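# Universal Forecasting and Discrepancy

Claude

*Autonomous unpublished manuscript*

A deterministic forecaster guesses the bits of a string one at a time. Universal algorithms are known whose number of errors is at most about \(2+\varepsilon\) times that of any simple rival, and no coefficient below 2 is possible. We ask whether 2 itself can be attained, with a remainder depending only on the length \(\alpha\) of the rival's description. For rivals that react to the past bits it cannot. For rivals that are fixed, quickly computable strings it can, and the best remainder is \(2^{\Theta(\alpha)}\).

The explanation is combinatorial discrepancy. For every set of \(N\ge2\) strings closed under complementation, the least possible remainder equals the prefix discrepancy of the set to within a factor \(O(\ln N)\), and this factor is sometimes needed. The upper bound does not require closure. Thus any \(N\) strings admit a remainder \(O(N\ln N)\), whereas \(N\) reacting rivals may require about \(2^{N-2}\). We also determine the remainder, to within logarithmic factors, when the rivals are half-spaces of fixed dimension labelling points known in advance.

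## 1. Notation and Conventions

We write bits as signs: \(\mathbb B=\{-1,+1\}\). For \(x=x_0\cdots x_{n-1}\in\mathbb B^n\), the prefix of length \(t\) is \(x^t\). Natural and binary logarithms are \(\ln\) and \(\log\). The letters \(c,c_1\) denote positive constants, and polynomials have positive integer coefficients.

An *\(n\)-forecasting system* is a function \(\mu:\mathbb B^{<n}\to\mathbb B\); all our systems are deterministic. Its number of errors on a string \(x\) of length at most \(n\) is
\[
q_\mu(x)=\operatorname{Card}\{t\mid \mu(x^t)\ne x_t\}.
\]
As in (Vovk, 1992), a string \(z\in\mathbb B^n\) is regarded as the system that guesses \(z_t\) at position \(t\), whatever the past. Then \(q_z(x)\) is a Hamming distance.

A system \(\mu\) is *\((\alpha,\gamma)\)-simple* if it has a binary description \(p\) of length at most \(\alpha\) such that a fixed algorithm \(\mathcal U\) computes \(\mu(y)\) from \(n,p,y\) within time \(\gamma\), for every \(y\). We take \(\mathcal U\) optimal: passing to it from any other algorithm increases \(\alpha\) by at most a constant and \(\gamma\) at most polynomially (Vovk, 1992, Lemma 2).

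Let \(w\) be a probability vector. A real vector \(\xi\) is *\((w,\ell)\)-centered* if \(\sum_iw_i\xi_i=0\) and its coordinates lie in an interval of length \(\ell\). In this case \(|\xi_i|\le\ell\), and Hoeffding's lemma gives
\[
\sum_iw_ie^{\lambda\xi_i}\le e^{\lambda^2\ell^2/8}. \tag{1}
\]

## 2. Deterministic Forecasting I

Vovk (1992, Theorem 5) constructs a universal algorithm whose forecasting system \(\pi\) satisfies
\[
q_\pi(x)\le3.52\,q_\mu(x)+1.23\alpha+c
\]
for every \((\alpha,\gamma)\)-simple \(\mu\), given enough time. The method is weighted voting, found independently by Littlestone and Warmuth (1994). Vovk's Note 3 observes that 3.52 can be brought arbitrarily close to 2, but the coefficient of \(\alpha\) then grows without bound. A coefficient below 2 is impossible: on the string where \(\pi\) always errs, one of the two constant strings errs at most half the time.

Later bounds with coefficient 2 have a remainder that grows with the rival's errors. Against \(N\) rivals, one of which errs at most \(\eta\) times, one can guarantee
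\[
2\eta+O\big((\eta\ln N)^{1/2}+\ln N\big) \tag{2}
\]
errors (Cesa-Bianchi *et al.*, 1996). Filmus *et al.* (2023) replace \(\ln N\) by the Littlestone dimension.

Can a universal algorithm have coefficient 2 and a remainder depending on \(\alpha\) alone? The rivals in Vovk's lower bounds for deterministic forecasting, built from the Golay code and from pseudorandom generators, are all strings. It turns out that the distinction between strings and general systems decides the question.

**Theorem 1.** *There are an algorithm \(\mathcal P\), a constant \(c\), and a polynomial \(f\) with the following property. For all integers \(n\ge1\) and \(\Gamma\ge c\), the values \(\pi(y)=\mathcal P(n,\Gamma,y)\), \(y\in\mathbb B^{<n}\), form an \(n\)-forecasting system, and each is computed within time \(\Gamma\). Whenever positive integers \(\alpha,\gamma\) satisfy \(f(n2^\alpha\gamma)\le\Gamma\) and \(z\in\mathbb B^n\) is an \((\alpha,\gamma)\)-simple string,*
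\[
q_\pi(x)\le2q_z(x)+2^{30\alpha+c},\qquad\forall x\in\mathbb B^n. \tag{3}
\]

The algorithm is told neither \(\alpha\) nor \(q_z(x)\), and the remainder involves none of \(n\), \(\Gamma\), \(q_z(x)\). We have not tried to reduce the number 30. The exponential dependence on \(\alpha\) is necessary.

**Theorem 2.** *For some constant \(c\) and polynomial \(f\) the following is true. If \(\alpha\ge0\) is an integer, \(2^\alpha\le n\), and \(\pi\) is an \(n\)-forecasting system, then there are an \((\alpha+c,f(n))\)-simple string \(z\) and \(x\in\mathbb B^n\) with*
\[
q_\pi(x)\ge2q_z(x)+2^{\alpha/2}.
\]

The restriction to strings is necessary too.

**Theorem 3.** *For some constant \(c\) and polynomial \(f\) the following is true. For all positive integers \(n,h\) and every \(n\)-forecasting system \(\pi\), there is \(x\in\mathbb B^n\) such that either*

(i) *\(q_\pi(x)\ge2q_z(x)+h\) for a constant string \(z\), or*

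(ii) *\(q_\pi(x)\ge2q_\mu(x)+n/(2h)-h\) for a \((\lceil\log h\rceil+c,f(n))\)-simple system \(\mu\).*

So no function \(g(\alpha)\) can serve as the remainder in (3) if all simple systems are admitted. Indeed, choose \(h\) larger than the remainder allowed against the constant strings, and let \(n\to\infty\).

## 3. Deterministic Forecasting II

We now let the rivals form an arbitrary set \(Z\subset\mathbb B^n\), known to the forecaster. Define its *excess* and its *prefix discrepancy* by
\[
e(Z)=\min_\pi\max_{x\in\mathbb B^n,\;z\in Z}\big(q_\pi(x)-2q_z(x)\big),
\qquad
d(Z)=\min_{s\in\mathbb B^n}\max_{z\in Z,\;t\le n}\Big|\sum_{\tau<t}s_\tau z_\tau\Big|.
\]
We call \(Z\) *symmetric* if \(Z=-Z\).

For randomized forecasters the corresponding problem has a classical solution. The coefficient is 1, and the optimal remainder in the expected number of errors is half the *average* over \(s\) of \(\max_{z\in Z}\sum_ts_tz_t\) (Cover, 1965; see also Cesa-Bianchi and Lugosi, 1999). The next theorem is a deterministic counterpart, with a *minimum* over \(s\) in place of the average.

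**Theorem 4.** *Let \(Z\subset\mathbb B^n\) have \(N\ge2\) elements. Then*
\[
e(Z)\le1300\,d(Z)\ln N. \tag{4}
\]
*If \(Z\) is symmetric, then also \(e(Z)\ge d(Z)\). Given \(Z\) and any \(s\) for which all the sums in the definition of \(d(Z)\) are at most an integer \(D\) in absolute value, forecasts with remainder \(1300D\ln N\) can be computed in polynomial time.*

The excess is the value of a game with \(n\) rounds, but (4) bounds it by means of a single string \(s\). Nothing is assumed about the discrepancy on subsets of the positions.

The lower bound is attained by \(Z=\mathbb B^n\). The upper bound is sharp to within a constant factor.

**Theorem 5.** *For all positive integers \(D,K\) there are \(n\) and a symmetric \(Z\subset\mathbb B^n\) such that*
\[
\operatorname{Card}Z\le D^22^{10K},\qquad d(Z)\le12D,\qquad e(Z)\ge KD/2.
\]

For \(K\ge\log D\) this gives \(e(Z)\ge d(Z)\ln(\operatorname{Card}Z)/200\).

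A bound on the rival's errors can also be exploited. Define \(e(Z,\eta)\) like \(e(Z)\), but taking the maximum only over pairs with \(q_z(x)\le\eta\). Let \(d(Z,\eta)\) be the largest prefix discrepancy of a restriction of \(Z\) to at most \(\eta\) positions, kept in their original order.

**Theorem 6.** *If \(Z\subset\mathbb B^n\) has \(N\ge2\) elements and \(\eta\) is a positive integer, then*
\[
e(Z,\eta)\le200\,d(Z,\eta)\ln N.
\]

## 4. Size of the Excess

First consider \(N\) arbitrary forecasting systems. The problem is then a balancing game (Bárány, 1979). One player offers a vector in \(\mathbb B^N\), here the rivals' forecasts. The other adds it to or subtracts it from a running sum, trying to keep all coordinates bounded above. The sign chosen is the opposite of the forecast, and correct forecasts only help (see (5) below). Bárány and Lim (2025) determine the value of this game, which is \(2^{N-2}(1-O(N^{-1/2}))\). For strings the remainder is exponentially smaller.

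**Corollary 1.** *Let \(N\ge2\). Every set \(Z\) of at most \(N\) strings of a common length satisfies*
\[
e(Z)\le2600N\ln N,\qquad e(Z,\eta)\le c\,(N\ln(\eta N))^{1/2}\ln N\quad(\eta\ge1).
\]
*Some such set has \(e(Z)\ge N^{1/2}/2\).*

*Proof.* Any sequence in the unit ball of an \(N\)-dimensional normed space can be signed so that all partial sums have norm at most \(2N\) (Bárány and Grinberg, 1981). Hence \(d(Z)\le2N\). Any \(\eta\) vectors in the Euclidean unit ball of \(\mathbb R^N\) can be signed so that all coordinates of all partial sums are \(O(\ln^{1/2}(\eta N))\) (Banaszczyk, 2012). Hence \(d(Z,\eta)=O((N\ln(\eta N))^{1/2})\). Apply Theorems 4 and 6. For the last assertion, take the \(2^{\alpha+1}\) strings in the proof of Theorem 2, where \(2^{\alpha+1}\le N<2^{\alpha+2}\). ∎

Next let \(\mathcal H\) be a class of \(\mathbb B\)-valued functions. Points \(a_0,\dots,a_{n-1}\) are announced, and their labels are then guessed in order. The rivals are the strings \(h(a_0)\cdots h(a_{n-1})\), \(h\in\mathcal H\); denote their set by \(Z\). This is transductive on-line learning (Kakade and Kalai, 2005; Hanneke *et al.*, 2023).

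**Corollary 2.** *Let \(n\ge2\) and \(1\le\eta\le n\).*

(a) *Suppose that, for all \(m\), \(\mathcal H\) induces at most \(Cm^v\) labellings on any \(m\) points, where \(v>1\). Then*
\[
e(Z,\eta)\le c\,\eta^{1/2-1/(2v)}\ln^{7/2}n,
\]
*where \(c\) depends only on \(C\) and \(v\).*

(b) *For half-spaces in \(\mathbb R^v\), \(v\ge2\), part (a) applies, and for suitable points \(e(Z,\eta)\ge\eta^{1/2-1/(2v)}/c\), where \(c\) depends only on \(v\).*

(c) *For intervals on the line, \(e(Z)\le c\ln^{7/2}n\), whatever the order of the points.*

*Proof.* The hereditary discrepancy \(\operatorname{hd}A\) of a matrix is the maximum of \(\min_s\|A's\|_\infty\) over its column submatrices \(A'\), with \(s\) ranging over sign vectors. We use the following properties of the factorization norm \(\gamma_2\) (Matoušek *et al.*, 2020). For a matrix with \(M\ge2\) rows,
\[
\gamma_2(A)=O(\ln M)\operatorname{hd}A,\qquad \operatorname{hd}A=O(\ln^{1/2}M)\,\gamma_2(A).
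\]
The norm is multiplicative under Kronecker products and does not increase on passing to a submatrix. For the triangular \(m\times m\) matrix \(T\) of ones it is \(O(\ln 2m)\).

Let \(A\) be the matrix of \(Z\) on at most \(\eta\) positions. The prefixes of its rows, padded with zeros, form a submatrix of \(A\otimes T\). In all our cases \(\ln\operatorname{Card}Z=O(\ln n)\), so the prefix discrepancy of \(A\) is \(O(\ln^{5/2}n)\operatorname{hd}A\).

A set system with at most \(Cm^v\) traces on every \(m\) points has discrepancy \(O(m^{1/2-1/(2v)})\) on \(m\) points (Matoušek, 1995). After adjoining the whole ground set, this gives \(\operatorname{hd}A=O(\eta^{1/2-1/(2v)})\). For intervals, signs alternating along the line give \(\operatorname{hd}A\le3\). Theorem 6 now yields (a) and (c).

Half-spaces induce \(O(m^v)\) labellings. For the lower bound, begin with \(\eta\) points whose half-space discrepancy is \(\Delta=\Omega(\eta^{1/2-1/(2v)})\) (Alexander, 1990), and let \(x\) contradict \(\pi\) on all of them. The set \(Z\) is symmetric and contains the constant strings, so some \(z\in Z\) has \(\sum_{t<\eta}x_tz_t\ge\Delta\). Let \(x\) agree with \(z\) afterwards. Then \(q_z(x)\le\eta\) and \(q_\pi(x)-2q_z(x)\ge\Delta\). ∎

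Thus, when the points are known in advance, the exponent \(1/2\) of \(\eta\) in (2) can be lowered for every class of finite VC dimension, at the cost of logarithmic factors.

*Note 1.* We do not determine the worst-case growth of \(e(Z)\) between \(N^{1/2}\) and \(N\ln N\). By Theorem 4, to within a logarithmic factor this is the classical problem of the largest prefix discrepancy of \(N\) strings.

## 5. Forecasting by Stages

Let the rivals be \(z^{(1)},\dots,z^{(N)}\in\mathbb B^n\), and put
\[
R_i(t)=q_\pi(x^t)-2q_{z^{(i)}}(x^t).
\]
Then
\[
R_i(t+1)-R_i(t)=
\begin{cases}
x_tz^{(i)}_t,&\text{if }\pi\text{ errs at }t,\\
x_tz^{(i)}_t-1,&\text{otherwise.}
\end{cases} \tag{5}
\]
Suppose that we have a string \(s\), the *plan*, and positive integers \(D_i\) such that
\[
\Big|\sum_{\tau<t}s_\tau z^{(i)}_\tau\Big|\le D_i,\qquad\forall i,\ \forall t\le n. \tag{6}
\]

The idea is to guess the opposite of the plan. If every guess fails, (6) bounds the \(R_i\). A correct guess departs from the plan, but it lowers the \(R_i\) on average provided the rivals are nearly evenly divided. Where they are not, we follow their majority. Apart from favourable terms, this shifts all the \(R_i\) by a common amount. Since the rivals are strings, the shift can be computed in advance, and replacing \(s\) by \(-s\) reverses it. We choose the sign that makes it work for us.

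**Lemma 1.** *Assume (6). Given \(t_0<n\), a probability vector \(w\), and an integer \(H\ge1\), there is a rule that forecasts from position \(t_0\) until a stopping time \(t_1\), \(t_0<t_1\le n\), with the following property. For every \(x\) there is a \((w,32H)\)-centered \(\xi\) such that, for all \(i\),*
\[
R_i(t_1)-R_i(t_0)\le2D_i-H+\xi_i\qquad\text{if }t_1<n, \tag{7}
\]
\[
R_i(t_1)-R_i(t_0)\le2D_i+33H\qquad\text{in every case.} \tag{8}
\]
*For rational \(w\) the rule runs in polynomial time.*

We call one application of this rule a *stage*.

*Proof.* Define the odd function
\[
u(a)=\begin{cases}
0,&|a|\le3/8,\\
\tfrac12\operatorname{sign}a,&3/8<|a|<5/8,\\
\operatorname{sign}a,&|a|\ge5/8.
\end{cases}
\]
For \(t\ge t_0\) put
\[
a_{i,t}=s_tz^{(i)}_t,\qquad \bar a_t=\sum_iw_ia_{i,t},\qquad U(t)=\sum_{t_0\le\tau<t}u(\bar a_\tau).
\]
These numbers are all known at time \(t_0\). If \(U\) leaves the interval \((-H,H)\), and first does so on the negative side, use \(-s\) in place of \(s\) throughout the stage. This preserves (6) and changes \(U\) to \(-U\). We may therefore assume that \(U>-H\) up to the first time when \(U\ge H\), or up to time \(n\) if there is no such time.

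At position \(t\), guess \(-s_t\) if \(\bar a_t\le3/8\), and guess \(s_t\) otherwise. *Mark* the position if \(x_t=-s_t\) and \(\bar a_t>-5/8\). Let \(j(t)\) count the marked positions in \([t_0,t)\). Stop at the first time when
\[
U(t)+j(t)/4\ge H,
\]
or at \(n\) if this never happens. Then \(U>-H\) throughout the stage. Hence \(j(t)<8H\) for \(t<t_1\), and \(j(t_1)\le8H\).

Define \(y_{i,t}\) by
\[
R_i(t+1)-R_i(t)=a_{i,t}-u(\bar a_t)+y_{i,t}. \tag{9}
\]
Suppose first that \(x_t=s_t\). By (5), \(y_{i,t}=u(\bar a_t)\le0\) when \(\bar a_t\le3/8\), and \(y_{i,t}=u(\bar a_t)-1\le0\) otherwise. If \(x_t=-s_t\), then (5) gives the following values.

| Range of \(\bar a_t\) | Guess | \(y_{i,t}\) |
|---|---|---|
| \([-1,-5/8]\) | right | \(-2-2a_{i,t}\) |
| \((-5/8,-3/8)\) | right | \(-3/2-2a_{i,t}\) |
| \([-3/8,3/8]\) | right | \(-1-2a_{i,t}\) |
| \((3/8,5/8)\) | wrong | \(1/2-2a_{i,t}\) |
| \([5/8,1]\) | wrong | \(1-2a_{i,t}\) |

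In the first row \(y_{i,t}\le0\), so this inequality holds at every unmarked position. The other four rows describe the marked positions. In each of them \(\sum_iw_iy_{i,t}\le-1/4\), and so
\[
y_{i,t}\le-1/4+2(\bar a_t-a_{i,t}).
\]
The vector with coordinates \(2(\bar a_t-a_{i,t})\) is \((w,4)\)-centered. Its sum \(\xi\) over the marked positions is therefore \((w,32H)\)-centered. Summing (9) and using (6), we get
\[
R_i(t_1)-R_i(t_0)\le2D_i-U(t_1)-j(t_1)/4+\xi_i.
\]
The stopping rule gives (7). The inequalities \(U(t_1)>-H\) and \(\xi_i\le32H\) give (8). ∎

A universal algorithm has to deal with rivals whose \(D_i\) differ greatly. For this we use a barrier potential of the kind used by Batson *et al.* (2012).

**Lemma 2.** *Assume (6), and let positive rationals \(p_i\) satisfy \(\sum_ip_i\le1\). There is a forecasting system, computable in polynomial time from these data, such that for all \(x\) and \(i\),*
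\[
R_i(n)\le2^{14}D_i^2/p_i.
\]

*Proof.* Put \(A=2^{14}\), \(b_i=AD_i^2\), and \(r_i=b_i/p_i-R_i\). We forecast by stages and show that, at the start of each stage,
\[
r_i>0\ \text{ for all }i,\qquad \sum_ib_i/r_i\le1. \tag{10}
\]
This holds at time 0. Assuming it at the start of a stage, apply Lemma 1 with
\[
G=\sum_i\frac{b_i}{r_i^2},\qquad w_i=\frac{b_i}{Gr_i^2},\qquad \bar D=\sum_iw_iD_i,\qquad H=\lceil4\bar D\rceil\le5\bar D.
\]
From \(b_i/r_i^2\le G\) we have \(D_i/r_i\le(G/A)^{1/2}\). Together with (10), this gives
\[
\bar D=\frac1G\sum_i\frac{b_i}{r_i}\cdot\frac{D_i}{r_i}\le(AG)^{-1/2},
\qquad
r_i\ge D_i(A/G)^{1/2}\ge AD_i\bar D.
\]
Since \(D_i\ge1\) and \(\bar D\ge1\),
\[
2D_i+33H\le2D_i+165\bar D\le167D_i\bar D\le167r_i/A. \tag{11}
\]
By (8), all the \(r_i\) are still positive at the end of the stage. For the last stage this is the assertion of the lemma.

For any other stage let \(\Delta_i=2D_i-H+\xi_i\), as in (7). By (11),
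\[
\frac{|\Delta_i|}{r_i-\Delta_i}\le\frac{167}{A-167}<\frac2{167}.
\]
Moreover, \(\sum_iw_i\Delta_i\le-2\bar D\) and \(\sum_iw_i|\Delta_i|\le167\bar D\). The increase of the sum in (10) is therefore at most
\[
\sum_i\Big(\frac{b_i}{r_i-\Delta_i}-\frac{b_i}{r_i}\Big)
=G\sum_iw_i\Big(\Delta_i+\frac{\Delta_i^2}{r_i-\Delta_i}\Big)
\le G(-2\bar D+2\bar D)=0.
\]
So (10) is preserved. The \(R_i\) are integers of absolute value at most \(2n\), and exact rational arithmetic takes polynomial time. ∎

## 6. Proofs of Theorems 1, 2, 3

We need a plan for which \(D_i\) depends only on \(i\). The existence of such plans, with polynomial bounds, is due to Beck (1981, 2017), and the pigeonhole bundling below follows his approach. To obtain polynomial running time we stop the bundling early and finish with the theorem of Beck and Fiala (1981). It states that rational vectors of \(\ell_1\)-norm at most 1 can be signed, in polynomial time, so that their sum has \(\ell_\infty\)-norm at most 2.

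**Lemma 3.** *There is an integer constant \(c_1\) such that, given \(z^{(1)},\dots,z^{(N)}\in\mathbb B^n\), a plan satisfying (6) with \(D_i=c_1i^{14}\) can be found in time polynomial in \(nN\).*

*Proof.* Put \(N_1=16\), \(N_{k+1}=N_k^2\), \(B_0=1\), and
\[
B_k=N_k^2B_{k-1}=N_k^4/256\qquad(k\ge1).
\]
A *bundle of level 0* is a coordinate unit vector of \(\mathbb R^n\). A *bundle of level \(k\ge1\)* is a nonzero vector in \(\{-1,0,1\}^n\), with support of size at most \(B_k\), that is orthogonal to every given \(z^{(i)}\) with \(i\le N_k\).

Take \(N_k^2\) bundles of level \(k-1\) with disjoint supports. For each subset of them, list the inner products of its sum with the \(z^{(i)}\), \(i\le N_k\). The number of possible lists is at most
\[
(2B_k+1)^{N_k}<N_k^{4N_k}\le2^{N_k^2}.
\]
So two subsets have the same list. Their difference is a signed sum of some of the bundles, and it is a bundle of level \(k\).

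Let \(\kappa\) be the largest \(k\ge1\) with \(N_k^2\le\log n\), or 0 if there is none. Keep pools numbered \(0,\dots,\kappa\), initially empty. Scan the positions in order, putting each unit vector into pool 0. Whenever pool \(k-1\), \(k\le\kappa\), holds \(N_k^2\) bundles, combine some of them as above, remove those used, and put the result into pool \(k\). Each search involves at most \(n\) subsets.

After \(t\) positions have been scanned, the supports of the bundles in the pools partition \(\{0,\dots,t-1\}\). For \(k\le\kappa\), the pools below \(k\) cover at most
\[
\sum_{j=1}^k(N_j^2-1)B_{j-1}<B_k \tag{12}
\]
positions.

Let \(v_1,\dots,v_m\) be the bundles that reach pool \(\kappa\), in order of arrival, and put \(\ell=\lfloor\log n\rfloor+1\). Consider the dyadic intervals of indices of lengths \(1,2,\dots,2^{\ell-1}\). Each index belongs to \(\ell\) of them, and each initial segment of \(\{1,\dots,m\}\) is a disjoint union of at most \(\ell\) of them. Associate with \(v_j\) the vector whose coordinate \((i,I)\), for a dyadic interval \(I\), is
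\[
\frac{\langle v_j,z^{(i)}\rangle}{2i^2B_\kappa\ell}
\]
if \(j\in I\), and 0 otherwise. Its \(\ell_1\)-norm is at most 1. The Beck–Fiala theorem supplies signs \(\sigma_j\) with
\[
\Big|\sum_{j\le m'}\sigma_j\langle v_j,z^{(i)}\rangle\Big|\le4i^2B_\kappa\ell^2,\qquad\forall i,\ \forall m'\le m. \tag{13}
\]
Let \(s\) be \(\sum_j\sigma_jv_j\) plus the bundles left in the lower pools. On the support of any bundle ever formed, \(s\) equals that bundle or its negative. We estimate the sum in (6) using the pools as they stood at time \(t\).

(i) Suppose \(\kappa\ge1\) and \(i\le N_\kappa\). Take the least \(k\ge1\) with \(i\le N_k\). Bundles in pools \(k,\dots,\kappa\) contribute nothing. By (12), the sum is at most \(B_k\le256i^8\) in absolute value.

(ii) Otherwise \(B_\kappa\le i^4\) and \(\log n<N_{\kappa+1}^2\le256i^4\). By (12) and (13), the sum is at most \(B_\kappa(1+4i^2\ell^2)=O(i^{14})\) in absolute value. ∎

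*Proof of Theorem 1.* We enumerate the rivals as in (Vovk, 1992). Let \(N=\lfloor\Gamma^{1/k}\rfloor\), where \(k\) is a large integer constant. If \(n>N\), always guess \(+1\).

Otherwise, for \(i=1,\dots,N\), use the binary expansion of \(i\) without its first digit as a description. Let \(z^{(i)}_t\) be the output of \(\mathcal U\) on \(n\), this description, and the string of \(t\) plus signs. If no bit is output within time \(N\), put \(z^{(i)}_t=+1\). Apply Lemma 3, and then Lemma 2 with \(p_i=1/(2i^2)\). This gives
\[
q_\pi(x)\le2q_{z^{(i)}}(x)+2^{15}c_1^2i^{30}. \tag{14}
\]
Once \(N\) is known, computing a forecast takes time bounded by a fixed polynomial in \(N\). So for \(k\) large enough the total time is at most \(\Gamma\) for all sufficiently large \(\Gamma\).

Take \(f(a)=(2a)^k\). If \(f(n2^\alpha\gamma)\le\Gamma\), then \(N\ge n2^{\alpha+1}\gamma\), and every \((\alpha,\gamma)\)-simple string is \(z^{(i)}\) for some \(i<2^{\alpha+1}\). Now (14) implies (3). ∎

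*Proof of Theorem 2.* We use the classical Hadamard example. For \(p\in\{0,1\}^\alpha\) and \(\sigma\in\mathbb B\), let \(z_t=\sigma(-1)^{p\cdot t}\) for \(t<2^\alpha\), reading \(t\) as a vector of binary digits. Let \(z_t=+1\) afterwards. These strings are \((\alpha+c,f(n))\)-simple.

Let \(x\) contradict \(\pi\) at the first \(2^\alpha\) positions and equal \(+1\) afterwards. By Parseval's identity, one of our strings has \(\sum_{t<2^\alpha}x_tz_t\ge2^{\alpha/2}\). This sum equals \(2^\alpha-2q_z(x)\), while \(q_\pi(x)\ge2^\alpha\). ∎

*Proof of Theorem 3.* Let \(x\) be the string on which \(\pi\) always errs, and put \(S_t=\sum_{\tau<t}x_\tau\). If \(|S_t|\ge h\) for some \(t\), continue \(x^t\) by the constant \(\operatorname{sign}S_t\). The resulting string satisfies (i).

Otherwise the walk \(S\) uses fewer than \(2h\) edges. So it traverses some edge \(\{k,k+1\}\), \(|k|<h\), at least \(n/(2h)\) times. Let \(\mu(y)=+1\) if the sum of the bits of \(y\) is at most \(k\), and \(\mu(y)=-1\) otherwise. This system is described by \(k\), and so has the required simplicity.

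Put \(V_t=|S_t-k-1/2|\). A step along the chosen edge has \(x_t\mu(x^t)=1\) and \(V_{t+1}=V_t\). Every other step has \(x_t\mu(x^t)=V_t-V_{t+1}\). Hence
\[
q_\pi(x)-2q_\mu(x)=\sum_{t<n}x_t\mu(x^t)\ge\frac n{2h}+V_0-V_n\ge\frac n{2h}-h,
\]
which is (ii). ∎

*Note 2.* The last computation is the discrete Tanaka formula. Even-Dar *et al.* (2008) study a trade-off of a similar kind for randomized forecasting.

## 7. Proofs of Theorems 4, 5, 6

*Proof of Theorem 4. The Upper Bound.* Suppose (6) holds with every \(D_i=D\). Define \(\lambda\) by \(e^\lambda=1+1/(1024D)\), so that
\[
1/(1025D)\le\lambda\le1/(1024D).
\]
At the start of each stage put \(W=\sum_ie^{\lambda R_i}\), and apply Lemma 1 with \(w_i=e^{\lambda R_i}/W\) and \(H=4D\). These weights are rational and computable in polynomial time.

By (7) and (1), each stage except the last multiplies \(W\) by at most
\[
\exp\big(-2\lambda D+2048\lambda^2D^2\big)\le1.
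\]
At the start of the last stage, therefore, \(W\le N\), and every \(R_i\le1025D\ln N\). By (8),
\[
R_i(n)\le1025D\ln N+134D\le1300D\ln N.
\]

*The Lower Bound.* Given \(\pi\), let \(s\) be the string on which it always errs. By symmetry, there are \(z\in Z\) and \(t\) with \(\sum_{\tau<t}s_\tau z_\tau\ge d(Z)\). Let \(x\) agree with \(s\) before \(t\), and with \(z\) from \(t\) on. Then \(q_\pi(x)\ge t\) and \(2q_z(x)\le t-d(Z)\). ∎

*Proof of Theorem 5.* Put \(n=K(D^2+6D)\). We define a distribution \(\nu\) on strings made of \(K\) blocks, each with two parts.

The first part consists of \(D^2\) signs, chosen independently of the earlier blocks. They are uniform subject to the condition that all their partial sums lie in \([-6D,6D]\). The second part consists of \(6D\) equal signs. These are \(-1\) if the sum of the whole string so far is nonnegative, and \(+1\) otherwise.

By induction, the sum of the string lies in \([-6D,6D]\) at the end of each block, and in \([-12D,12D]\) at all times. So the constant plan shows that \(d(Z)\le12D\) whenever \(Z\) consists of strings from the support of \(\nu\) and their negatives.

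A sum \(S\) of \(D^2\) independent uniform signs has \(\mathbb ES^2=D^2\) and \(\mathbb ES^4\le3D^4\). The Paley–Zygmund inequality and symmetry give \(\mathbb P\{S\ge D/2\}\ge3/32\). By Kolmogorov's maximal inequality, our conditioning removes probability at most \(1/36\). Thus the first part of a block has inner product at least \(D/2\) with any prescribed sign vector with probability at least
\[
3/32-1/36>1/16. \tag{15}
\]

Fix \(\pi\). We construct \(x\) block by block, together with a shrinking set of *survivors*, which initially contains all strings. On the first part of a block, let \(x\) contradict \(\pi\), and keep the survivors whose inner product with \(x\) on this part is at least \(D/2\). By independence and (15), at least \(1/16\) of their \(\nu\)-measure remains. On the second part, let \(x\) take the sign used by at least half of the remaining measure, and keep the survivors that agree.

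For each survivor \(z\), the quantity \(q_\pi-2q_z\) grows by at least \(D/2\) on the first part and does not decrease on the second. Hence the Hamming ball
\[
\{z\mid q_\pi(x)-2q_z(x)\ge KD/2\}
\]
has \(\nu\)-measure at least \(32^{-K}\).

Now draw \(2n\cdot32^K\) strings independently from \(\nu\). They all miss a given ball of measure at least \(32^{-K}\) with probability at most \(e^{-2n}\). There are at most \((n+1)2^n<e^{2n}\) balls, so some sample meets every ball of that measure. Let \(Z\) consist of this sample and its negatives. Then \(e(Z)\ge KD/2\), and
\[
\operatorname{Card}Z\le28KD^2\,32^K\le D^22^{10K}.
\]
∎

*Proof of Theorem 6.* Put \(D=d(Z,\eta)\ge1\). If \(\eta<16D\), use weighted voting with the weight of each erring rival halved. It guarantees \(q_\pi(x)\le2.41(q_z(x)+\log N)\) (Littlestone and Warmuth, 1994), which suffices. So assume \(\eta\ge16D\).

We use a different kind of stage, with a new plan each time. Let \(\lambda=1/(128D)\). At the start of a stage put
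\[
W=\sum_ie^{\lambda R_i},\qquad w_i=e^{\lambda R_i}/W,\qquad m_t=\sum_iw_iz^{(i)}_t.
\]
Call a remaining position *disputed* if \(|m_t|\le3/8\). On the first \(\eta\) disputed positions, or on all of them if there are fewer, choose signs \(s_t\) with prefix discrepancy at most \(D\).

At a disputed position, guess \(-s_t\), and mark the position if the guess is right. At any other position, guess \(\operatorname{sign}m_t\), and mark the position if the guess is wrong. End the stage after \(8D\) marks, after \(\eta\) disputed positions, or at time \(n\), whichever comes first.

By (5), a disputed position adds \(s_tz^{(i)}_t\) to \(R_i\), with the extra term \(-1-2s_tz^{(i)}_t\) if it is marked. An undisputed position adds at most 0 if unmarked, and adds the term \(-z^{(i)}_t\operatorname{sign}m_t\) if marked. Each term attached to a mark has \(w\)-mean at most \(-1/4\) and varies with \(i\) by at most 4. So a stage with \(j\) marks increases \(R_i\) by at most \(D-j/4+\xi_i\), where \(\xi\) is \((w,32D)\)-centered. By (1), it multiplies \(W\) by at most
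\[
\exp\big(\lambda(2D-j/4)\big).
\]

This factor is 1 when \(j=8D\), and it never exceeds \(e^{2\lambda D}\). A stage with \(j<8D\), unless it is the last, contains at least \(\eta-8D\ge\eta/2\) unmarked disputed positions, and \(\pi\) errs at each of them. There are thus at most \(1+2q_\pi(x)/\eta\) stages with \(j<8D\).

Let \(q_z(x)\le\eta\), and suppose that \(R=q_\pi(x)-2q_z(x)\) is positive. Then
\[
R\le128D\ln N+2D+\frac{4D(2\eta+R)}{\eta}\le128D\ln N+10D+\frac R4,
\]
whence \(R\le200D\ln N\). ∎
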